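\documentclass{article}

\usepackage[title]{appendix}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[breakable]{tcolorbox}
\usepackage{hyperref}

\newtcolorbox{mybox}{breakable,colframe=gray!25,colback=gray!7,left=0.1mm,right=0.1mm}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\nxt}{next}
\DeclareMathOperator{\List}{List}
\DeclareMathOperator{\Step}{Step}

\title{Derivative-Free Min-Max and Convex Optimization\\ When Most Estimates Are Wrong}
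\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic direct-search is analyzed under the assumption that each function estimate is accurate with a fixed probability $p$, usually combined with $p>1/2$ and a variance bound. We study what the first assumption gives on its own, for every $p>0$. Let $k=\lfloor 1/p\rfloor\ge3$. For nonconvex min-max games in which the max-player satisfies the Polyak-\L{}ojasiewicz (PL) condition, we prove that the number of estimates needed to reach an $\epsilon$-first-order Nash equilibrium is $\exp(\Theta(\epsilon^{-2+2^{3-k}}))$, up to a nearly linear factor in the dimension. The power of $1/\epsilon$ in the exponent thus takes the values $1,3/2,7/4,\dots$ and jumps whenever $1/p$ crosses an integer. We then show that convexity removes the exponential cost. For every fixed $p>0$, a quasi-polynomial number of estimates suffices to reach an $\epsilon$-minimizer of a smooth convex function. As a consequence, PL functions are exponentially harder than strongly convex functions in this model.
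\end{abstract}

\section{Introduction}

Robust learning, black-box attacks and simulation-based design lead to problems of the form
\begin{equation}\label{eq:minmax}
\min_{x\in\R^n}\max_{y\in\R^m} f(x,y),
\end{equation}
in which only estimates of the values of $f$ are available. \citet{ALD21} gave a direct-search method for~\eqref{eq:minmax} when $f$ is nonconvex in $x$ and $-f$ is PL in $y$. Their estimates are accurate with a fixed probability $p$, and they bound the time until an iterate is an approximate equilibrium.

The attraction of this noise model is that it can describe a computation that sometimes fails and returns an arbitrary number \citep{CMS18}. The analysis of \citet{ALD21}, however, uses two further conditions. It requires $p>1/2$, and it requires the mean square error of all estimates, the failed ones included, to vanish with the step size. The second condition excludes arbitrary failures. When $p>1/2$, such failures can be removed by taking medians. For smaller $p$, wrong answers can imitate another objective, and repetition no longer reveals the value of $f$ at even one point.

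Repetition still narrows each value down to $k=\lfloor1/p\rfloor$ candidates. Following all candidates through the $\epsilon^{-2}$ steps of a descent method costs $\exp(\cO(\epsilon^{-2}))$. The question is how much of this branching is unavoidable. Write $K=L\Delta/\epsilon^2$, where $L$ is the smoothness constant and $\Delta$ the initial gap, and put
\[
\alpha_k=1-2^{2-k}.
\]
We obtain the following results.
\begin{itemize}
\item \textbf{Convex objectives tolerate every $p>0$.} An $\epsilon$-minimizer of a smooth convex function can be reached with $n\log(2n)\exp(\cO(\log^{2k}(1/\epsilon)))$ estimates (Theorem~\ref{thm:convex}).
\item \textbf{The exact exponent for games.} For every $p\le1/3$ and every fixed condition number, an approximate equilibrium of a nonconvex-PL game can be reached with $\exp(\cO(K^{\alpha_k}))$ estimates, times a nearly linear factor in the dimension (Theorem~\ref{thm:upper}). Every algorithm needs $\exp(\Omega(K^{\alpha_k}))$ estimates (Theorem~\ref{thm:lower}). The base case of our recursion covers $p>1/3$ at polynomial cost.
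\item \textbf{PL does not replace strong convexity.} For $p\le 1/3$ and condition number $\kappa$, reducing the optimality gap by a suitable constant factor costs $\exp(\Theta(\kappa^{\alpha_k}))$ for PL functions, and at most $\exp(\cO(\log^{2k}\kappa))$ for strongly convex ones (Theorem~\ref{thm:pl}).
\end{itemize}

\section{Related Work}

\paragraph{Estimates that are accurate with fixed probability}
\citet{CMS18} proved convergence of a trust-region method whose models and estimates may be arbitrarily wrong with a sufficiently small probability. Complexity bounds followed for trust-region \citep{BCMS19}, line-search \citep{PS20} and direct-search methods \citep{Dz22,ALD21}; see \citet{BCS26} for an overview of such oracles. Gradient estimates may be wrong most of the time if the function values are exact \citep{GRVZ18} or have errors with bounded moments \citep{SX25}. For function values that fail arbitrarily, \citet{LR26} use the median and require a majority of successes. Here the function values are the only source of information, most of them may be wrong, and no moment is bounded.

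\paragraph{Nonconvex-PL games}
With exact gradients, these games are solved in $\cO(\epsilon^{-2})$ steps up to logarithms \citep{Nou19,YOLH22}, and \citet{PL26} prove a lower bound of order $\kappa\epsilon^{-2}$. We use a Lyapunov function of the kind found in \citet{YOLH22}. Our base case has the nested form of \citet{Nou19} and \citet{ALD21}.

\paragraph{Learning from a minority of good data}
Returning several answers, one of which is right, is the subject of list-decodable learning \citep{BBV08,CSV17}. In \citet{CSV17} each sample is an entire loss function. In \citet{DKPT23} the corruption of the gradients has the same law at every point. Both assumptions allow answers at different points to be matched with each other, and our oracle gives no such link. Lemma~\ref{lem:decode} is an approximate, affine instance of reconstruction from mixed data \citep{ALRS98}.

\paragraph{Techniques}
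The convex algorithm uses the steps of \citet{FW56} and minimization over contracted domains \citep{DN23}. Advancing two hypotheses side by side recalls the 2-SAT algorithm of \citet{EIS76}. Hard functions built from a winding valley or from a chain of gated variables go back to \citet{Vav93} and \citet{CDHS20}. Our additional difficulty is that exponentially many such functions must take only $k$ values at each point.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and operator norms, $z=(x,y)$ and $d=n+m$.

\subsection{Min-Max Games}

\begin{definition}
A point $z$ is an $\epsilon$-first-order Nash equilibrium ($\epsilon$-FNE) if $\|\nabla_xf(z)\|\le\epsilon$ and $\|\nabla_yf(z)\|\le\epsilon$.
\end{definition}

A function is $L$-smooth if its gradient is $L$-Lipschitz. A function $\phi$ that attains its minimum is $\mu$-PL if $\|\nabla\phi\|^2\ge2\mu(\phi-\min\phi)$. A smooth $\mu$-PL function satisfies the error bound \citep[Theorem 2]{KNS16}
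\begin{equation}\label{eq:eb}
\dist(y,\arg\min\phi)\le\|\nabla\phi(y)\|/\mu .
\end{equation}

\subsection{Unreliable Estimates}

\begin{definition}
A $p$-accurate oracle receives a point $z$ and a tolerance $\eta>0$, and returns a number $F$ with
\[
\Prob\big(|F-f(z)|\le\eta\mid\mathcal F\big)\ge p,
\]
where $\mathcal F$ is generated by the current call and everything before it.
\end{definition}

The tolerance plays the role of $\epsilon_f\sigma^2$ in \citet{ALD21}. Inaccurate answers may be chosen by an adaptive adversary. Throughout, $k=\lfloor1/p\rfloor$, so that $1/(k+1)<p\le1/k$. Hidden constants may depend on $p$. Algorithms know $p$ and the constants of the problem class.

As is usual for these oracles, complexity is measured by a hitting time: $T_\epsilon$ is the index of the first call made at an $\epsilon$-solution. For $p\le1/2$ one cannot in general tell which call this was, since the oracle may answer according to two objectives with equal probability. Our algorithms therefore return a set of queried points that contains a solution, which in particular bounds $T_\epsilon$. Our lower bounds apply both to $T_\epsilon$ and to the size of the returned set.

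\section{Minimization with Unreliable Estimates}\label{sec:min}

\subsection{From Estimates to Lists}

A \emph{model} at $z$ is a pair $(v,G)\in\R\times\R^d$. It is \emph{correct}, at precision $\zeta$, if $|v-f(z)|\le\zeta$ and $\|G-\nabla f(z)\|\le\zeta$. Polling the vertices of a simplex leaves $k^{d+1}$ possible models. Further polls inside the simplex reduce this number to $k$.

\begin{mybox}
\begin{lemma}\label{lem:decode}
Let $f$ be $1$-smooth, $\zeta\in(0,1]$ and $\delta\in(0,1)$. With $\cO(d\log(2d/\delta))$ calls, one of them at $z$, one can compute a list of at most $k$ models at $z$ that contains a correct one with probability at least $1-\delta$. The tolerance used is at least $\zeta^2/(2d)^{\cO(1)}$.
\end{lemma}
\end{mybox}

Denote this list by $\List(z)$, and call a list \emph{valid} if it contains a correct model. Each algorithm below makes at most a fixed number $Q$ of requests for lists, whatever the answers. Applying the lemma with $\delta/Q$ makes all its lists valid with probability at least $1-\delta$.

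All our algorithms rest on one observation. If every model in a valid list has a low value, then $f$ is certainly low at that point. Otherwise some model has a high value. If we have a reason to believe that $f$ is low, we may discard that model and continue with $k-1$ candidates.

\subsection{Convergence for Convex Objectives}

\begin{mybox}
\begin{theorem}\label{thm:convex}
Let $p>0$. Let $f:\R^n\to\R$ be convex and $L$-smooth, with a minimizer within distance $R$ of a given point. There is an algorithm that makes at most
\[
n\log(2n/\delta)\,\exp\Big(\cO\big(\log^{2k}(2+LR^2/\epsilon)\big)\Big)
\]
calls to a $p$-accurate oracle and, with probability at least $1-\delta$, queries a point $x$ with $f(x)\le\min f+\epsilon$.
\end{theorem}
\end{mybox}

Convexity supplies the reason to believe that $f$ is low. Suppose that $f\le\ell+M$ on a convex set $\cK$ and that $f(w)\le\ell$. Then $f\le\ell+M/2$ on $(w+\cK)/2$. On this set we discard the models above $\ell+M/2$ and call the algorithm for shorter lists, which halves the gap to $\min_\cK f$. Logarithmically many such calls minimize $f$ over $\cK$.

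The obstruction is a point where no model can be discarded. Such a point is certified to satisfy $f\le\ell+M/2$. We collect these points, from all branches, in a convex hull $\cK'$. Minimizing over $\cK'$ is the same problem with $M$ halved, so this second recursion has logarithmic depth. By starting just below $\min_{\cK'}f$, we ensure that every obstruction that matters lowers this minimum.

Algorithm~\ref{alg:minimize} is the outer loop. It runs after rescaling, on a compact convex set $\cC$ of diameter at most one, and its requests may be \emph{refused}. The operation $\Step(w)$ requests a list at $w$. For each model $(v,G)$ in the list, it returns $w+\frac\epsilon2(u-w)$, where $u$ minimizes $\langle G,\cdot\rangle$ over $\cC$. After a refusal it returns nothing. The recursion on $M$ is the procedure \textsc{Improve} of Appendix~\ref{app:alg}.

\begin{algorithm}[ht]
\caption{$\textsc{Minimize}_j(\cC,w,\epsilon)$, for lists of at most $j$ models}\label{alg:minimize}
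Request a list at $w$. Stop if $j=0$ or if the request is refused.\;
Set $\sigma=\epsilon^2/32$ and $r=\lceil\log_2(1/\sigma)\rceil$.\;
\For{each model $(v,G)$ in the list}{
$\bar x\leftarrow w$, $\bar\ell\leftarrow v+\zeta$.\;
\For{at most $\lceil1/\sigma\rceil$ iterations}{
$\ell\leftarrow\bar\ell-8\sigma$.\;
For each $x_0\in\Step(\bar x)$, run $\textsc{Improve}_r(\cC;x_0,\ell)$ and request a list at every point it returns.\;
If no exit point was found in this iteration, leave the inner loop.\;
Otherwise let $\bar x$ be an exit point and set $\bar\ell\leftarrow\ell+\sigma$.\;
}}
\end{algorithm}

\section{Algorithm \& Convergence Guarantees for Games}\label{sec:games}

We turn to problem~\eqref{eq:minmax}. Put
\[
\Phi(x)=\max_yf(x,y),\qquad V(x,y)=2\Phi(x)-f(x,y),
\]
so that $f\le\Phi\le V$.

\begin{assumption}\label{ass:game}
The function $f$ is $L$-smooth, and $-f(x,\cdot)$ is $\mu$-PL for every $x$, with $\kappa=L/\mu\ge1$. The initial point satisfies $V(z_0)-\inf\Phi\le\Delta$.
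\end{assumption}

Nonconvex minimization is the case $m=0$, $\kappa=1$.

\begin{mybox}
\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:game} hold and $K=L\Delta/\epsilon^2\ge1$. There is an algorithm that uses a $p$-accurate oracle and returns a set of queried points that contains an $\epsilon$-FNE with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If $p\le1/3$, it returns at most $\exp(CK^{\alpha_k})$ points and makes at most $d\log(2d/\delta)\exp(CK^{\alpha_k})$ calls, where $C$ depends only on $p$ and $\kappa$.
\item[(b)] If $p>1/3$, it returns at most two points and makes $\cO(d\kappa^2K\log(2d\kappa K/\delta))$ calls.
\end{enumerate}
\end{theorem}
\end{mybox}

Replace $f$ by $f(\lambda\,\cdot)/(L\lambda^2)$ with $\lambda=\epsilon/(61\kappa L)$. Then $L=1$, $\mu=1/\kappa$ and $\epsilon=61\kappa$, and the gap becomes $\bar\Delta=(61\kappa)^2K$. Take $\zeta=1$. Write a model together with its location as $a=(z_a,v_a,g_a,h_a)$, where $g_a$ and $h_a$ are the $x$ and $y$ parts of the gradient. Define
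\[
|a|=\max\Big\{\frac{\|g_a\|}{60\kappa},\frac{\|h_a\|}5\Big\},\qquad U(a)=v_a+1+\kappa(\|h_a\|+1)^2 .
\]
Call $a$ \emph{terminal} if $|a|\le1$. A correct terminal model is located at an $\epsilon$-FNE. For nonterminal $a$, let
\[
\nxt(a)=\begin{cases}(x_a-g_a/\|g_a\|,\ y_a)&\text{if }\|g_a\|>12\kappa\|h_a\|,\\ (x_a,\ y_a+h_a/\|h_a\|)&\text{otherwise.}\end{cases}
\]

\begin{mybox}
\begin{lemma}\label{lem:basic}
Let $a$ and $b$ be correct models and $B=160\kappa$.
\begin{enumerate}
\item[(i)] If $a$ is not terminal, then $V(\nxt(a))\le V(z_a)-|a|$.
\item[(ii)] $V(z_a)\le U(a)$.
\item[(iii)] If $r\ge\max\{1,|a|,\|z_b-z_a\|\}$, then $U(b)\le V(z_a)+Br^2$.
\end{enumerate}
\end{lemma}
\end{mybox}

Smoothness now takes the place of convexity. Suppose that a branch has descended by $t$ below the last certified level. By (iii), it can discard high models within a radius of order $\sqrt t$, and hence descend by a further amount of order $\sqrt t$ with shorter lists. If no model can be discarded, then (ii) certifies a descent of $t/2$ and all branches merge. A descent by $D$ therefore takes $\cO(\sqrt D)$ stages, each a descent by at most $\sqrt D$ with one candidate fewer. This is the recursion $\alpha_j=(1+\alpha_{j-1})/2$.

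Algorithm~\ref{alg:descend} implements it, with $R_j=1500\kappa\cdot5^{j-2}$. Its inputs are a model $a$, a claimed bound $P$ on $V(z_a)$, and an integer $D\ge1$. The base case $\textsc{Descend}_2$ is in Appendix~\ref{app:alg}.

\begin{algorithm}[ht]
\caption{$\textsc{Descend}_j(a,P,D)$, for lists of at most $j\ge3$ models}\label{alg:descend}
$A\leftarrow\{a\}$, $s\leftarrow0$, $t\leftarrow0$.\;
\While{$s+t<D$}{
$e\leftarrow\max\{1,\lfloor\sqrt{t/(2B)}/R_{j-1}\rfloor\}$.\;
\textbf{1. Expansion:} Replace each nonterminal $b\in A$ by $\List(\nxt(b))$ if $|b|\ge e$, and by the output of $\textsc{Descend}_{j-1}(b,P-s-t,e)$ otherwise.\;
\textbf{2. Filtering:} Answer a request of these recursive calls at $z$ with $\{c\in\List(z):U(c)\le P-s-t/2\}$.\;
\textbf{3. Update:} \eIf{the filter removes nothing from some list}{
(Restart) Abandon the round at once. Set $A\leftarrow$ that list, $s\leftarrow s+t/2$, $t\leftarrow0$.\;
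}{$t\leftarrow t+e$.\;}
}
\Return $A$
\end{algorithm}

Call a set of models \emph{good at level $P$} if it contains a correct model $b$ that is terminal or has $V(z_b)\le P$.

\begin{mybox}
\begin{lemma}\label{lem:descend}
Let $j\ge2$ and run $\textsc{Descend}_j(a,P,D)$ on arbitrary lists of at most $j$ models.
\begin{enumerate}
\item[(i)] All requests and outputs lie within distance $R_jD$ of $z_a$.
\item[(ii)] For $j=2$ there are at most four outputs and $\cO(D+\kappa)$ requests. For $j\ge3$ both numbers are at most $\exp(CD^{\alpha_j})$, with $C=C(j,\kappa)$.
\item[(iii)] If all lists are valid, $a$ is correct and $V(z_a)\le P$, then the output is good at level $P-D$.
\end{enumerate}
\end{lemma}
\end{mybox}

\section{Lower Bounds}\label{sec:lower}

The exponent in Theorem~\ref{thm:upper}(a) is optimal for every $p\le1/3$.

\begin{mybox}
\begin{theorem}\label{thm:lower}
For every $k\ge3$ there are $c,C>0$ with the following property. Let $p\le1/k$, $K=L\Delta/\epsilon^2\ge C$, $m\ge0$ and $0<\mu\le L$. There is a finite set of games satisfying Assumption~\ref{ass:game}, with $n\le CK^{\alpha_k}$, and one oracle that is $p$-accurate for all of them, such that every algorithm satisfies
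\[
\Prob(T_\epsilon\le N)\le N\exp(-cK^{\alpha_k})\qquad\text{for all }N
\]
when the game is drawn uniformly from the set. The same bound holds for the probability that a returned set of $N$ points contains an $\epsilon$-FNE, however many calls are made.
\end{theorem}
\end{mybox}

The games have disjoint sets of $\epsilon$-FNE, yet together they take at most $k$ values at each point. The oracle returns one of these values uniformly at random. It is therefore not adaptive, and its errors are in fact at most $\Delta$. The construction reverses the recursion of Algorithm~\ref{alg:descend}. It chains $H$ copies of a family with gap of order $H$ into a family with gap of order $H^2$, at the cost of one more value.

The next result concerns the problem that the max-player solves on her own, written as a minimization.

\begin{mybox}
\begin{theorem}\label{thm:pl}
For every $p\le1/3$ there is $c_0\in(0,1/2)$ such that the following holds for large $\kappa=L/\mu$. Consider $L$-smooth functions with $f(0)-\min f\le\Delta$, and the task of reaching a point with $f-\min f\le c_0\Delta$ with probability at least $1/2$. Up to a factor $n\log(2n)$ in the upper bounds, the worst-case number of calls required is
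\[
\exp\big(\Theta(\kappa^{\alpha_k})\big)\ \text{ for $\mu$-PL functions},\qquad
\exp\big(\cO(\log^{2k}\kappa)\big)\ \text{ for $\mu$-strongly convex functions}.
\]
The lower bound holds in dimension $\cO(\kappa^{\alpha_k})$.
\end{theorem}
\end{mybox}

\section{Conclusion}

For estimates that are accurate with a fixed probability and arbitrary otherwise, we found the exact exponent of the complexity of nonconvex-PL games, and we showed that smooth convex minimization is quasi-polynomial for every $p>0$. These are statements about oracle complexity. The algorithms use simplex gradients and known problem constants, and they are not meant to be practical for small $p$. Three questions remain open: whether the convex bound can be made polynomial, whether convex-concave games admit a quasi-polynomial bound, and how the constant in Theorem~\ref{thm:upper}(a) must depend on $\kappa$.

{\small
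\begin{thebibliography}{99}
\bibitem[Anagnostidis et~al.(2021)]{ALD21} S.~Anagnostidis, A.~Lucchi, and Y.~Diouane. Direct-search for a class of stochastic min-max problems. \emph{AISTATS}, 2021. arXiv:2102.11386.
\bibitem[Ar et~al.(1998)]{ALRS98} S.~Ar, R.~Lipton, R.~Rubinfeld, and M.~Sudan. Reconstructing algebraic functions from mixed data. \emph{SIAM J. Comput.}, 1998.
\bibitem[Balcan et~al.(2008)]{BBV08} M.-F. Balcan, A.~Blum, and S.~Vempala. A discriminative framework for clustering via similarity functions. \emph{STOC}, 2008.
\bibitem[Berahas et~al.(2026)]{BCS26} A.~S. Berahas, L.~Cao, and K.~Scheinberg. Stochastic and noisy oracles in smooth continuous optimization. arXiv:2610.41086, 2026.
\bibitem[Blanchet et~al.(2019)]{BCMS19} J.~Blanchet, C.~Cartis, M.~Menickelly, and K.~Scheinberg. Convergence rate analysis of a stochastic trust-region method via supermartingales. \emph{INFORMS J. Optim.}, 2019.
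\bibitem[Carmon et~al.(2020)]{CDHS20} Y.~Carmon, J.~Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
\bibitem[Charikar et~al.(2017)]{CSV17} M.~Charikar, J.~Steinhardt, and G.~Valiant. Learning from untrusted data. \emph{STOC}, 2017.
\bibitem[Chen et~al.(2018)]{CMS18} R.~Chen, M.~Menickelly, and K.~Scheinberg. Stochastic optimization using a trust-region method and random models. \emph{Math. Program.}, 2018.
\bibitem[Diakonikolas et~al.(2023)]{DKPT23} I.~Diakonikolas, S.~Karmalkar, J.~Park, and C.~Tzamos. First order stochastic optimization with oblivious noise. \emph{NeurIPS}, 2023. arXiv:2408.02090.
\bibitem[Doikov and Nesterov(2023)]{DN23} N.~Doikov and Yu.~Nesterov. Affine-invariant contracting-point methods for convex optimization. \emph{Math. Program.}, 2023.
\bibitem[Dzahini(2022)]{Dz22} K.~J. Dzahini. Expected complexity analysis of stochastic direct-search. \emph{Comput. Optim. Appl.}, 2022.
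\bibitem[Even et~al.(1976)]{EIS76} S.~Even, A.~Itai, and A.~Shamir. On the complexity of timetable and multicommodity flow problems. \emph{SIAM J. Comput.}, 1976.
\bibitem[Frank and Wolfe(1956)]{FW56} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.}, 1956.
\bibitem[Gratton et~al.(2018)]{GRVZ18} S.~Gratton, C.~W. Royer, L.~N. Vicente, and Z.~Zhang. Complexity and global rates of trust-region methods based on probabilistic models. \emph{IMA J. Numer. Anal.}, 2018.
\bibitem[Karimi et~al.(2016)]{KNS16} H.~Karimi, J.~Nutini, and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-\L{}ojasiewicz condition. \emph{ECML PKDD}, 2016.
\bibitem[Liu and Roberts(2026)]{LR26} F.~Liu and L.~Roberts. Robust estimators for stochastic model-based derivative-free optimization. arXiv:2611.31853, 2026.
\bibitem[Nouiehed et~al.(2019)]{Nou19} M.~Nouiehed, M.~Sanjabi, T.~Huang, J.~D. Lee, and M.~Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. \emph{NeurIPS}, 2019.
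\bibitem[Pan and Li(2026)]{PL26} S.~Pan and J.~Li. Lower bounds for nonconvex-P\L{} minimax optimization. arXiv:2608.26799, 2026.
\bibitem[Paquette and Scheinberg(2020)]{PS20} C.~Paquette and K.~Scheinberg. A stochastic line search method with expected complexity analysis. \emph{SIAM J. Optim.}, 2020.
\bibitem[Scheinberg and Xie(2025)]{SX25} K.~Scheinberg and M.~Xie. Stochastic adaptive optimization with unreliable inputs: a unified framework for high-probability complexity analysis. arXiv:2511.19411, 2025.
\bibitem[Vavasis(1993)]{Vav93} S.~A. Vavasis. Black-box complexity of local minimization. \emph{SIAM J. Optim.}, 1993.
\bibitem[Yang et~al.(2022)]{YOLH22} J.~Yang, A.~Orvieto, A.~Lucchi, and N.~He. Faster single-loop algorithms for minimax optimization without strong concavity. \emph{AISTATS}, 2022.
\end{thebibliography}
}

\newpage
\begin{appendices}

\section{Algorithms}\label{app:alg}

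\paragraph{The inner recursion for convex objectives}
Algorithm~\ref{alg:improve} inherits $j,\cC,\epsilon,\sigma$ and $r$ from the call of $\textsc{Minimize}_j$ that uses it. An \emph{exit point} of that call is a point flagged by one of its own executions of $\textsc{Improve}_1$.

\begin{algorithm}[ht]
\caption{$\textsc{Improve}_i(\cK;x_0,\ell)$}\label{alg:improve}
If $i=0$, return $\{x_0\}$. Otherwise set $\cK'\leftarrow\{x_0\}$.\;
\For{$\lceil1/\sigma\rceil$ passes}{
$W\leftarrow$ the union of $\Step(u)$ over $u\in\textsc{Improve}_{i-1}(\cK';x_0,\ell)$.\;
\For{$r$ rounds}{
For each $u\in W$, run $\textsc{Minimize}_{j-1}\big(\conv(\{u\}\cup\tfrac12(u+\cK)),u,\sigma^2\big)$.\;
To answer a request of these runs at $x$, request a list at $x$, and pass on a refusal. Otherwise keep the models with $v+\zeta\le\ell+2^{i-1}\sigma$. If all models are kept, \emph{flag} $x$ and refuse. If not, answer with the kept models.\;
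$W\leftarrow$ all points requested in this round.\;
}
Add $W$ to the output. Replace $\cK'$ by the convex hull of $\cK'$ and the points flagged in these $r$ rounds.\;
}
\end{algorithm}

\paragraph{The base case for games}
Suppose that lists have at most two models. Let $E$ be a rule that maps a model to a set of at most two models. For a set $A$ of at most two models, compute $E(a)$ for each $a\in A$. If one of these sets has two elements, let $E[A]$ be one such set. Otherwise let $E[A]$ be their union. Write $E^t[A]$ for the $t$-fold iterate.

Call $a$ \emph{settled} if $\|h_a\|\le5$. The rule $Y$ fixes settled models, and otherwise
\[
Y(a)=\{b\in\List(x_a,y_a+h_a/\|h_a\|):v_b\ge v_a+1\}.
\]
The rule $X$ acts on settled models. It fixes terminal ones, and otherwise
\begin{align*}
A_0&=\{b\in\List(x_a-g_a/\|g_a\|,y_a):v_b\ge v_a-\|g_a\|-4\},\\
X(a)&=\{b\in Y^{\lceil33\kappa\rceil}[A_0]:b\text{ is settled and }v_b\le v_a-\kappa\}.
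\end{align*}
The procedure $\textsc{Descend}_2(a,P,D)$ returns $A_1\cup A_2$, where
\[
A_1=Y^{D+2}[\{a\}],\qquad
A_2=X^{\lceil D/\kappa\rceil+38}\big[\{b\in A_1:b\text{ is settled and }v_b\le P+1\}\big].
\]

\section{Proofs of Section~\ref{sec:min}}

\subsection{Proof of Lemma~\ref{lem:decode}}

\begin{proof}
\textbf{Values.} Call the oracle $N=(k+1)q$ times at one point, sort the answers, and keep those of ranks $q,2q,\dots,kq$. By the Azuma--Hoeffding inequality, more than $q$ answers are accurate, except with probability $\exp(-2N(p-\frac1{k+1})^2)$. The accurate answers occupy consecutive ranks, so one of them is then kept. Call this procedure a \emph{test}. We make at most $(k^2+1)(d+1)$ tests. With $N=\cO(\log(2d/\delta))$, all of them succeed with probability at least $1-\delta$.

\textbf{Models.} Put
\[
M=\tbinom{k+1}2,\quad C=8M(M+1),\quad\Lambda=(C+1)^{\lceil\log_2(d+1)\rceil},\quad\beta=\frac{\zeta}{2\sqrt d\,\Lambda},\quad\eta=\frac{\beta^2}2 .
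\]
Let $w^*_0=f(z)$ and $w^*_i=f(z)+\beta\partial_if(z)$. For a probability vector $\pi$ on $\{0,\dots,d\}$, a successful test at $z+\beta(\pi_1,\dots,\pi_d)$ gives $k$ numbers. By smoothness, one of them is within $\beta^2$ of $\langle\pi,w^*\rangle$.

Arrange $\{0,\dots,d\}$ as the leaves of a balanced binary tree. For the index set $I$ of each node, we find at most $k$ vectors in $\R^I$, one of which is close to $w^*|_I$ in the maximum norm. At a leaf, one test gives error $\beta^2$. At an inner node, concatenating the vectors of the two children gives at most $k^2$ candidates. One of them has error at most $r$, where $r\ge\beta^2$ is the larger error bound of the children.

Suppose that $k+1$ candidates are pairwise more than $Cr$ apart. For each of their $M$ differences $u$, choose a coordinate with $|u_i|>Cr$. Give the chosen coordinates independent uniform weights $t_i\in\{1,\dots,M+1\}$, and the other coordinates weight zero. With all other weights fixed, at most one value of $t_i$ gives $|\langle t,u\rangle|\le Cr/2$. By a union bound, some $t$ has $|\langle t,u\rangle|>Cr/2$ for all $M$ differences. Then $\pi=t/\sum_it_i$ satisfies $|\langle\pi,u\rangle|>4r$ for all of them.

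Make the test for this $\pi$, and delete each candidate $w$ for which $\langle\pi,w\rangle$ is farther than $2r$ from all $k$ numbers. At least one candidate is deleted, and the one with error at most $r$ survives. After at most $k^2$ tests, no $k+1$ candidates are pairwise more than $Cr$ apart. Keep a maximal subset with pairwise distances above $Cr$. It has at most $k$ elements, and one of them has error at most $(C+1)r$.

At the root the error is at most $\Lambda\beta^2$. The model $v=w_0$, $G_i=(w_i-w_0)/\beta$ then has errors at most $\Lambda\beta^2\le\zeta$ and $2\sqrt d\,\Lambda\beta=\zeta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}

Rescale so that $L=1$ and the given ball has diameter one. This divides $\epsilon$ by $4LR^2$. The ball contains a minimizer, so $f$ varies by at most one on it, and we may assume $\epsilon\le1$. Let $\zeta$ be the smallest value of $\sigma$ among the $k$ levels of the recursion. Write $f_\cK=\min_\cK f$.

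\begin{lemma}\label{lem:minimize}
Let $\cC$ be a compact convex subset of the ball and $w\in\cC$. Suppose that every answer received by $\textsc{Minimize}_j(\cC,w,\epsilon)$ is a refusal or a valid list of at most $j$ models. Then it makes a request at a point $x\in\cC$ such that
\begin{enumerate}
\item[(a)] $f(x)\le f_\cC+\epsilon$, or
\item[(b)] the request is refused and $f(x)\le f(w)+\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
All requests lie in $\cC$ by convexity. We use induction on $j$. For $j=0$ no valid list exists, so the request at $w$ is refused and (b) holds. Let $j\ge1$, and suppose that no request satisfies (a) or (b).

\textbf{Single steps.} Suppose that $\Step(x)$ is executed with $f(x)\le f(w)+\epsilon$. Its request is not refused, and $f(x)>f_\cC+\epsilon$. For a correct model, the linear minimizer $u$ satisfies $\langle\nabla f(x),u-x\rangle\le-\epsilon+2\zeta$ by convexity. Since $\zeta\le\epsilon/8$, the set $\Step(x)$ contains a point $x'$ with
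\begin{equation}\label{eq:step}
f(x')\le f(x)-\tfrac\epsilon2(\epsilon-2\zeta)+\tfrac{\epsilon^2}8\le f(x)-8\sigma .
\end{equation}

\textbf{Claim.} \emph{Consider an execution of $\textsc{Improve}_i(\cK;x_0,\ell)$ with $i\ge1$ that finds no exit point, and suppose that}
\begin{equation}\label{eq:pre}
x_0\in\cK\subseteq\cC,\qquad f(x_0)\le\ell\le f(w),\qquad f\le\ell+2^i\sigma\ \text{ on }\cK .
\end{equation}
\emph{Then it returns a point of value at most $f_\cK+2\sigma$.}

We prove the claim by induction on $i$. At a flagged point all models pass the filter, including a correct one, so $f\le\ell+2^{i-1}\sigma$ there. This holds whichever run made the request. By convexity, $\cK'$ always satisfies~\eqref{eq:pre} with $i-1$ in place of $i$.

Fix a pass. The call of $\textsc{Improve}_{i-1}$ returns a point of value at most $f_{\cK'}+2\sigma$. For $i\ge2$ this is the induction hypothesis. For $i=1$ it holds because $\cK'=\{x_0\}$ in the absence of exit points. This value is at most $\ell+2\sigma\le f(w)+\epsilon$. By~\eqref{eq:step}, $W$ initially contains a point $u_0$ with $f(u_0)\le f_{\cK'}-6\sigma$.

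Suppose that after $l<r$ rounds $W$ contains $u_l$ with $f(u_l)\le f(u_0)+l\sigma^2$. As $r\sigma\le1$,
\[
f(u_l)+\sigma^2\le f_{\cK'}-5\sigma\le\ell-5\sigma .
\]
By convexity, $f\le\ell+2^{i-1}\sigma-2\sigma$ on $\conv(\{u_l\}\cup\frac12(u_l+\cK))$. Since $\zeta\le\sigma$, every correct model on this set passes the filter. The run started at $u_l$ thus receives only refusals and valid lists of at most $j-1$ models. The lemma for $j-1$ leaves two cases.
\begin{itemize}
\item The run is refused at a point $x$ with $f(x)\le f_{\cK'}-5\sigma$. Since $f(x)\le f(w)$ and (b) never occurs for the outer call, this refusal was not passed on from outside. Hence $x$ is flagged, and $f_{\cK'}$ falls by at least $5\sigma$ at the end of the pass.
\item The run requests a point $u_{l+1}$ with
$f(u_{l+1})\le\min\{f(u_l),\tfrac12(f(u_l)+f_\cK)\}+\sigma^2$.
We continue with this point in the next round.
\end{itemize}
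The first case cannot occur in all $\lceil1/\sigma\rceil$ passes, because $f$ varies by at most one. In some pass the second case therefore occurs $r$ times, and $f(u_r)-f_\cK\le2^{-r}+2\sigma^2\le2\sigma$. This proves the claim.

\textbf{The outer loop.} The request at $w$ is not refused. Consider the inner loop of Algorithm~\ref{alg:minimize} for a correct model at $w$. Initially $f(\bar x)\le\bar\ell\le f(w)+2\sigma$. Whenever this holds, \eqref{eq:step} gives $x_0\in\Step(\bar x)$ with $f(x_0)\le\ell\le f(w)$. As $2^r\sigma\ge1$, condition~\eqref{eq:pre} holds for $\cK=\cC$ and $i=r$.

If the iteration finds no exit point, the claim gives a request satisfying (a). So it finds one, and every exit point has value at most $\ell+\sigma$. The inequality $f(\bar x)\le\bar\ell$ is thus preserved, while $\bar\ell$ falls by $7\sigma$. After $\lceil1/\sigma\rceil$ iterations we get $f(\bar x)<f(w)-1$, a contradiction.
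\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Run $\textsc{Minimize}_k$ on the ball, from its center, with the lists of Lemma~\ref{lem:decode}. No request is refused. If all lists are valid, case (a) of Lemma~\ref{lem:minimize} occurs.

Let $Q_j(\epsilon)$ be the largest number of requests of $\textsc{Minimize}_j$ under arbitrary refusals and lists of at most $j$ models. Then $Q_0=1$. Put $q=\max\{2,Q_{j-1}(\sigma^2)\}$, and let $n_i$ be the largest number of requests plus outputs of $\textsc{Improve}_i$. Each pass starts with $|W|\le jn_{i-1}$, each round multiplies this bound by $q$, and there are at most $2^r\le q^r$ passes. Hence
\[
n_0=1,\qquad n_i\le5jq^{2r}n_{i-1},\qquad Q_j(\epsilon)\le1+j2^r(1+jn_r).
\]
So $\log Q_j(\epsilon)=\cO(r^2\log q)$. Both $r$ and $\log(1/\sigma^2)$ are $\cO(\log(2/\epsilon))$, and induction gives $\log Q_k(\epsilon)=\cO(\log^{2k}(2/\epsilon))$. Lemma~\ref{lem:decode} with failure probability $\delta/Q_k(\epsilon)$ completes the proof.
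\end{proof}

\section{Proofs of Section~\ref{sec:games}}

\subsection{Proof of Lemma~\ref{lem:basic}}

\begin{proof}
Write $z_a=(x,y)$, $g=g_a$ and $h=h_a$.

(i) For a step in $y$ we have $|a|=\|h\|/5>1$. The value of $f$ rises by at least $\|h\|-3/2\ge|a|$, and $\Phi$ does not change.

For a step in $x$ we have $\|g\|=60\kappa|a|>60\kappa$ and $\|g\|>12\kappa\|h\|$. Put $u=-g/\|g\|$. By~\eqref{eq:eb}, some maximizer $y^*$ of $f(x,\cdot)$ has $\|y-y^*\|\le\kappa(\|h\|+1)$. Since $\|\nabla_yf(x+u,y^*)\|\le1$, the PL inequality and smoothness give
\[
\Phi(x+u)\le f(x+u,y^*)+\tfrac\kappa2\le\Phi(x)+\langle\nabla_xf(x,y),u\rangle+\kappa(\|h\|+1)+\kappa .
\]
Also $f(x+u,y)\ge f(x,y)+\langle\nabla_xf(x,y),u\rangle-\frac12$, and $\langle\nabla_xf(x,y),u\rangle\le1-\|g\|$. Therefore
\[
V(x+u,y)-V(x,y)\le-\|g\|+2\kappa\|h\|+6\kappa\le-\|g\|/2\le-|a| .
\]

(ii) By the PL inequality, $V=f+2(\Phi-f)\le f+\kappa\|\nabla_yf\|^2$. At $z_a$ this is at most $U(a)$.

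(iii) We have $\|\nabla f(z_a)\|\le60\kappa r+5r+1\le66\kappa r$, so $f(z_b)\le f(z_a)+67\kappa r^2$. Moreover $\|h_b\|+1\le5r+r+3\le9r$. Hence $U(b)\le f(z_a)+67\kappa r^2+2+81\kappa r^2\le V(z_a)+Br^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:descend}}

\begin{proof}
\textbf{Case 1: $j=2$.} Every set produced by $X$ or $Y$ has at most two elements. One application of $Y$ moves a model by at most one. One application of $X$ moves it by at most $35\kappa$ and makes $\cO(\kappa)$ requests. The total distance is at most $D+2+35\kappa(D/\kappa+39)\le R_2D$. This gives (i) and (ii).

Now let all lists be valid. Call a set \emph{safe} if it has at most one model, or has two models of which at least one is correct. Lists are safe, and so are subsets of safe sets. Call a rule $E$ \emph{sound} if $E(a)$ is safe for every $a$, and contains a correct model whenever $a$ is correct.

If $E$ is sound and $A$ is safe, then $E[A]$ is safe, and it contains a correct model whenever $A$ does. Indeed, a set $E(a)$ with two elements contains a correct model even if $a$ is not correct. Otherwise $E[A]$ is the union, which contains a correct model if $A$ does. It can have two elements only when $A$ has two, and then $A$ contains a correct model.

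\emph{The rule $Y$ is sound.} Its values are safe. From a correct unsettled model, the step raises $f$ by more than $7/2$. A correct model at the new point therefore has $v_b\ge v_a+1$.

\emph{The rule $X$ is sound.} Its values are safe by the above. Let $a$ be correct, settled and not terminal, so that $\|g_a\|>60\kappa$. Put $x'=x_a-g_a/\|g_a\|$. Then
\[
\big|f(x',y_a)-(v_a-\|g_a\|)\big|\le\tfrac52,\qquad\|\nabla_yf(x',y_a)\|\le7 .
\]
So $A_0$ contains a correct model, and $Y^{\lceil33\kappa\rceil}[A_0]$ contains a correct model $b$. By the PL inequality,
\[
v_b\le\Phi(x')+1\le v_a-\|g_a\|+\tfrac72+\tfrac{49}2\kappa\le v_a-\|g_a\|+28\kappa\le v_a-\kappa .
\]
If $b$ were unsettled, its value would have risen in every application of $Y$. This would give $v_b\ge v_a-\|g_a\|-4+33\kappa$, contradicting the last display. Hence $b\in X(a)$.

For (iii), let $b\in A_1$ be correct. Note that $x_b=x_a$. If $b$ is unsettled, then $v_b\ge v_a+D+2$. So $f(z_b)\ge f(z_a)+D$ and $V(z_b)\le P-D$. If $b$ is settled, then $v_b\le\Phi(x_a)+1\le P+1$, and $A_2$ contains a correct settled model $c$. Either $c$ is terminal, or $v_c\le P+1-D-38\kappa$. In the latter case $V(z_c)\le U(c)\le v_c+1+36\kappa\le P-D$.

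\medskip
\textbf{Case 2: $j\ge3$.} Assume the lemma for $j-1$ and put $R=R_{j-1}$. In every round $e\le\sqrt D$. A recursive call is made only if $1<|b|<e$, and then
\begin{equation}\label{eq:e}
B(Re)^2\le t/2,\qquad 2\le e\le t .
\end{equation}

(i) We show that $A$ lies within $R(4s+t)$ of $z_a$ at the start of each round. If so, all requests and new models of the round lie within $R(4s+t+e)\le5RD$. A completed round therefore preserves the bound. So does a restart, because $4s+t+e\le4(s+t/2)$ by~\eqref{eq:e}.

(ii) Each restart raises $s$ by at least one, so there are at most $D$ restarts. We have $e\ge c\sqrt{t+1}$ for some $c=c(j,\kappa)>0$. Each completed round thus raises $\sqrt{t+1}$ by at least a constant, and there are $\cO(\sqrt D)$ rounds between restarts. After a restart $|A|\le j$. In one round, each model is replaced by at most $\exp(\cO(D^{\alpha_{j-1}/2}))$ models; for $j=3$ this is the bound of four outputs. At all times, therefore,
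\[
\log|A|=\cO\big(D^{(1+\alpha_{j-1})/2}\big)=\cO(D^{\alpha_j}).
\]
There are $\cO(D^{3/2})$ rounds, and each model causes at most $\exp(\cO(D^{\alpha_j}))$ requests in a round. This proves (ii).

(iii) We show that $A$ is always good at level $P-s-t$. This holds initially. At a restart, the whole list passes the filter, and the list contains a correct model $c$. Then $V(z_c)\le U(c)\le P-s-t/2$, which is the new level.

In a completed round, let $b$ be the model that makes $A$ good. If $b$ is terminal, it stays in $A$. If it is not terminal and $|b|\ge e$, Lemma~\ref{lem:basic}(i) shows that $\List(\nxt(b))$ is good at level $P-s-t-e$. Otherwise the recursive call from $b$ makes its requests within $Re$ of $z_b$, by (i) for $j-1$. By Lemma~\ref{lem:basic}(iii) and~\eqref{eq:e}, every correct model $c$ at such a point has
\[
U(c)\le P-s-t+B(Re)^2\le P-s-t/2 .
\]
The filtered lists are thus valid. They have at most $j-1$ models, since no restart occurred. By induction the output of the call is good at level $P-s-t-e$. The loop ends with $s+t\ge D$, which gives (iii).
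\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Let $j=\max\{k,2\}$ and $D=\lceil3\bar\Delta\rceil+3=\cO(\kappa^2K)$. For each $a\in\List(z_0)$, run $\textsc{Descend}_j(a,P_a,D)$ with $P_a=v_a+1+2\bar\Delta$.

Suppose that all lists are valid and that $a$ is correct. Since $\Phi(x_0)-f(z_0)=V(z_0)-\Phi(x_0)\le\bar\Delta$, we have $V(z_0)\le P_a$. On the other hand,
\[
\inf V\ge\inf\Phi\ge V(z_0)-\bar\Delta\ge v_a-1-\bar\Delta>P_a-D .
\]
By Lemma~\ref{lem:descend}(iii), the output of this run contains a correct terminal model. For (a), return the locations of all terminal outputs.

For (b), let $E(a)$ be the set of terminal models in the set $A_2$ of the run from $a$. No point has $V\le P_a-D$ when $a$ is correct, so Case 1 above shows that $E$ is sound. Return the locations of the at most two models in $E[\List(z_0)]$.

In both cases the number of calls follows from Lemmas~\ref{lem:decode} and~\ref{lem:descend}(ii).
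\end{proof}

\section{Proofs of Section~\ref{sec:lower}}

In this appendix $H\ge1$ is an integer. The constants $C\ge1$ and $c\in(0,1/2]$, and those hidden in $\cO(\cdot)$, depend only on $k$. They may change from one construction to the next. We write $\Pi_Q$ for the projection onto a convex set $Q$. We often use the fact that a function $\phi\ge0$ with $\|\nabla^2\phi\|\le\beta$ everywhere satisfies
\begin{equation}\label{eq:self}
\|\nabla\phi\|^2\le2\beta\phi .
\end{equation}

The construction alternates between two kinds of objects. Each has a finite index set $S$ and a compact convex set $Q\subset\R^n$ containing the origin.

\begin{definition}
A \emph{$k$-family of scale $H$} consists of $C^\infty$ functions $\phi_s$ on $\R^n$, $s\in S$, and a number $t_0\in[0,CH]$ such that:
\begin{enumerate}
\item[(F1)] at each point, the functions $\phi_s$ take at most $k$ distinct values;
\item[(F2)] $0\le\phi_s\le CH$ and $\|\nabla^2\phi_s\|\le C$;
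\item[(F3)] $\langle\nabla\phi_s(x),x-\Pi_Qx\rangle\le0$ for all $x$;
\item[(F4)] the sets $\{\phi_s>t_0\}$ are pairwise disjoint, and $\phi_s(x)\ge t_0+H$ whenever $\dist(x,Q)\le1$ and $\|\nabla\phi_s(x)\|\le c$.
\end{enumerate}
\end{definition}

\begin{definition}
A \emph{$k$-lock of scale $H$} consists of pairs $(G_s,\chi_s)$ of $C^\infty$ functions on $\R^n$, $s\in S$, such that:
\begin{enumerate}
\item[(L1)] at each point, the pairs $(G_s,\chi_s)$ take at most $k$ distinct values;
\item[(L2)] $G_s$ satisfies (F2), $0\le\chi_s\le1$, $\|\nabla^2\chi_s\|\le C/H^2$, and the sets $\{\chi_s>0\}$ are pairwise disjoint;
\item[(L3)] $G_s$ and $\chi_s$ satisfy (F3);
\item[(L4)] $\chi_s(x)=1$ whenever $\dist(x,Q)\le1$ and $\|\nabla G_s(x)+t\nabla\chi_s(x)\|\le c$ for some $t\ge0$.
\end{enumerate}
\end{definition}

A lock marks the solution of each member by a bump $\chi_s$ of width $H$. This bump can multiply a function of size $H^2$ without loss of smoothness.

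Fix a $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$ and $\psi'>0$ on $(0,1)$. Fix a nonincreasing $C^\infty$ function $w$ with $w'=-1/2$ on $(-\infty,169]$ and $w=0$ on $[200,\infty)$. Define
\[
\beta_r(u)=1-\psi(2\|u\|/r-1),\qquad W(u)=H\,w(\|u\|^2/H^2).
\]
The bump $\beta_r$ equals one for $\|u\|\le r/2$ and zero for $\|u\|\ge r$. Its first two derivatives are $\cO(1/r)$ and $\cO(1/r^2)$. We have $0\le W\le W(0)=\cO(H)$, $\nabla W=\cO(1)$, $\nabla^2W=\cO(1/H)$, and
\begin{equation}\label{eq:W}
W(u)=W(0)-\|u\|^2/(2H)\qquad\text{for }\|u\|\le13H .
\end{equation}
The gradients of $\beta_r$ and $W$ at $u$ are nonnegative multiples of $-u$.

\begin{lemma}\label{lem:base}
For every $H$ there is a $2$-lock of scale $H$ with $|S|=2$ and $n=1$.
\end{lemma}

\begin{proof}
Take $Q=[-7H,7H]$, $G_\pm(u)=W(u\mp5H)$ and $\chi_\pm(u)=\beta_H(u\mp5H)$. Properties (L1)--(L3) are immediate. If $|u|\le8H$, then $|G_\pm'+t\chi_\pm'|\ge|u\mp5H|/H$ by~\eqref{eq:W}. This gives (L4) with $c=1/2$.
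\end{proof}

\begin{lemma}\label{lem:spread}
If $k\ge3$, a $k$-family of scale $H$ in dimension $n$ yields a $k$-lock of scale $H$ with the same index set, in dimension $n+\cO(\log|S|)$.
\end{lemma}

\begin{proof}
By the standard packing bound on the sphere, there are points $u_s$, $s\in S$, in dimension $\cO(\log|S|)$ with $\|u_s\|=5H$ and pairwise distances at least $5H$. Let $Q'=Q\times\{\|u\|\le7H\}$ and
\begin{gather*}
\theta_s(x)=\psi\Big(\frac{\phi_s(x)-t_0}H\Big),\qquad\omega_s(u)=\beta_{2H}(u)+\beta_{2H}(u-u_s),\qquad\chi_s(x,u)=\beta_H(u-u_s),\\
G_s(x,u)=\omega_s(u)\phi_s(x)+A\Big[(1-\theta_s(x))W(u)+\theta_s(x)\big(W(u-u_s)+W(0)\big)\Big].
\end{gather*}
Choose the constant $A$ so large that $1+\|\phi_s\nabla\omega_s\|\le A/2$ everywhere, and $A\psi'\ge2$ wherever $\psi\in[0.1,0.9]$. We have $\nabla_xG_s=\rho\nabla\phi_s$, where
\begin{equation}\label{eq:rho}
\rho=\omega_s+\frac AH\,\psi'\Big(\frac{\phi_s-t_0}H\Big)\big(W(u-u_s)+W(0)-W(u)\big)\ge\omega_s\ge0 .
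\end{equation}

(L1) Fix $(x,u)$. At most one index has $\theta_s(x)>0$, and its value $\phi_s(x)$ is shared by no other index. Suppose first that $\|u-u_s\|\ge2H$ for all $s$. Then all $\chi_s$ vanish and all $\omega_s$ agree. For the indices with $\theta_s=0$, the value $G_s$ is determined by $\phi_s(x)$. So there are at most $k$ pairs. Suppose instead that $\|u-u_{s'}\|<2H$. Then every $s\ne s'$ with $\theta_s=0$ has the pair $(AW(u),0)$, and there are at most $3\le k$ pairs.

(L2) By~\eqref{eq:self}, $\nabla\phi_s=\cO(\sqrt H)$. Hence $\nabla\theta_s=\cO(H^{-1/2})$ and $\nabla^2\theta_s=\cO(1/H)$. The product rule gives $\nabla^2G_s=\cO(1)$. The other statements are clear.

(L3) For the variable $x$, use~\eqref{eq:rho} and (F3). If $\|u\|>7H$, all bumps vanish and $\nabla_uG_s$ is a nonnegative combination of $-u$ and $u_s-u$. Both have a negative inner product with $u$.

(L4) Let $(x,u)$ satisfy the hypothesis. Then $\dist(x,Q)\le1$ and $\|u\|\le8H$, so~\eqref{eq:W} gives
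\[
\nabla_uG_s=\phi_s\nabla\omega_s+A(\theta_su_s-u)/H .
\]
Note that $\rho\ge1$ implies $\|\nabla\phi_s(x)\|\le c$, and hence $\theta_s=1$ by (F4).

Suppose that $\|u-u_s\|>H$. Then $\nabla\chi_s=0$, and the choice of $A$ gives $\|\theta_su_s-u\|\le H/2$. If $\|u\|\le H$, then $\rho\ge\omega_s=1$. If $\|u\|>H$, then $\theta_s\in[0.1,0.9]$ and $W(0)-W(u)\ge H/2$, so again $\rho\ge1$. In both cases $\theta_s=1$ and $\|u_s-u\|\le H/2$, a contradiction.

Therefore $\|u-u_s\|\le H$. Here $\omega_s=1$ and $\nabla\omega_s=0$, so $\theta_s=1$ and $\|\nabla_uG_s+t\nabla_u\chi_s\|\ge A\|u-u_s\|/H$. It follows that $\|u-u_s\|\le H/2$ and $\chi_s=1$.
\end{proof}

\begin{lemma}\label{lem:chain}
A $k$-lock of scale $H$ with index set $S$ in dimension $n$ yields a $(k+1)$-family of scale $H^2$ with index set $S^H$ in dimension $Hn+1$.
\end{lemma}

\begin{proof}
Let $C$ and $c$ be the constants of the lock, and put $\tau_1=(C+7)H^2$. The variables are a clock $\tau\in\R$ and blocks $x_1,\dots,x_H\in\R^n$. Let $Q'=[0,\tau_1+1]\times Q^H$. Define
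\begin{align*}
a_i(\tau)&=\psi(\tau/H-2i+2),&e(\tau)&=\int_{-\infty}^\tau\psi(t+2)\big(1-\psi(t-\tau_1-2)\big)\,dt,\\
b_i(\tau)&=\psi(\tau/H-2i+1),&E(\tau)&=2\int_{-\infty}^\tau\psi(t+2)\big(1-\psi(t-\tau_1)\big)\,dt .
\end{align*}
During \emph{period $i$}, the interval $[(2i-2)H,2iH]$, first $a_i$ and then $b_i$ rises from zero to one. On $[-1,\tau_1+2]$ we have $e'=1$ and $\tau\le e(\tau)\le\tau+2$. Moreover $E=2e$ for $\tau\le\tau_1$, and $E'=0$ for $\tau\ge\tau_1+1$. For $s=(s_1,\dots,s_H)$ put
\[
M=\prod_{i=1}^H\Big(1-b_i(\tau)\big(1-\chi_{s_i}(x_i)\big)\Big),\qquad
Z=E(\tau)+\sum_{i=1}^Ha_i(\tau)G_{s_i}(x_i),
\]
\[
\phi_s=MZ-e(\tau)+e(\infty),\qquad t_0=e(\infty)+(C+4)H^2 .
\]

(F1) Let $\tau$ lie in period $i$. Then $M=0$ unless $\chi_{s_l}(x_l)>0$ for all $l<i$. All indices with $M=0$ share one value. For the others, $s_1,\dots,s_{i-1}$ are determined by the point, and $s_{i+1},\dots,s_H$ have no effect. So $\phi_s$ depends only on $(G_{s_i}(x_i),\chi_{s_i}(x_i))$, which gives at most $k$ further values. For $\tau<0$ all functions agree. For $\tau>2H^2$, at most one index has $M>0$.

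(F2) Clearly $0\le\phi_s=\cO(H^2)$ and $0\le Z=\cO(H^2)$. The Hessian of $Z$ in the blocks is block diagonal, and at most one $a_i$ varies at a time. Hence $\nabla^2Z=\cO(1)$, and $\nabla Z=\cO(H)$ by~\eqref{eq:self}. It suffices to show that $\nabla^2M=\cO(H^{-2})$, since~\eqref{eq:self} then gives $\nabla M=\cO(1/H)$.

Write $\chi_l=\chi_{s_l}(x_l)$. In period $i$, $M$ is the product of $\prod_{l<i}\chi_l$ and one factor with values in $[0,1]$ and Hessian $\cO(H^{-2})$. After the last period, $M=\prod_l\chi_l$. So it is enough to bound the Hessian of a product of the $\chi_l$. Its block diagonal part is $\cO(H^{-2})$. Applying~\eqref{eq:self} to $1-\chi_l$ gives $\|\nabla\chi_l\|^2\le2CH^{-2}(1-\chi_l)$. The squared Frobenius norm of the remaining part is therefore at most
\[
\frac{4C^2}{H^4}\sum_{l\ne l'}(1-\chi_l)(1-\chi_{l'})\prod_{l''\ne l,l'}\chi_{l''}\le\frac{8C^2}{H^4}.
\]
The inequality holds because the sum is twice the probability of exactly two failures among independent trials with success probabilities $\chi_l$.

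(F3) For $\tau<0$ we have $\partial_\tau\phi_s=e'\ge0$. For $\tau>\tau_1+1$ we have $\partial_\tau\phi_s=-e'\le0$. The gradient in $x_i$ is a nonnegative combination of $\nabla G_{s_i}$ and $\nabla\chi_{s_i}$, so (L3) applies.

(F4) For $\tau\le2H^2$ we have $\phi_s-e(\infty)\le e(\tau)+CH^2\le(C+4)H^2$. For $\tau>2H^2$, all indices but at most one have $M=0$, and hence $\phi_s\le e(\infty)$. So the sets $\{\phi_s>t_0\}$ are disjoint.

Let $C_1\ge1$ be a constant with $0\le\partial_\tau Z\le C_1$. Consider a point within distance one of $Q'$ at which $\|\nabla\phi_s\|\le c/(2C_1)$. There $e'=1$. Since $\partial_\tau M\le0$,
\[
-\tfrac12\le\partial_\tau\phi_s=M\,\partial_\tau Z+Z\,\partial_\tau M-1\le C_1M-1 ,
\]
so $M\ge1/(2C_1)$. If $b_i>0$, then $a_i=1$ and $\nabla_{x_i}\phi_s=M(\nabla G_{s_i}+t\nabla\chi_{s_i})$ for some $t\ge0$. By (L4), $\chi_{s_i}(x_i)=1$. If $b_i=0$, then also $b_i'=0$. It follows that $M=1$ and $\partial_\tau M=0$, and so $\partial_\tau\phi_s\ge E'-1$. Since $E'=2$ on $[-1,\tau_1]$, we must have $\tau>\tau_1$. Then
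\[
\phi_s-e(\infty)\ge E(\tau_1)-e(\tau_1+2)=e(\tau_1)-2\ge(C+5)H^2 ,
\]
that is, $\phi_s\ge t_0+H^2$.
\end{proof}

\begin{lemma}\label{lem:family}
For every $k\ge3$ and every real $T\ge1$, there is a $k$-family of scale $H\le T$ with $\log|S|=\Omega(T^{\alpha_k})$, in dimension $\cO(T^{\alpha_k})$.
\end{lemma}

\begin{proof}
Let $q=\lfloor T^{1/2^{k-2}}\rfloor$. Start from the lock of Lemma~\ref{lem:base} at scale $q$, and apply Lemmas~\ref{lem:chain} and~\ref{lem:spread} alternately. After $k-2$ applications of Lemma~\ref{lem:chain}, we have a $k$-family of scale $H=q^{2^{k-2}}$, and $H=\Omega(T)$. Its size satisfies
\[
\log_2|S|=q\cdot q^2\cdots q^{2^{k-3}}=H/q=H^{\alpha_k}.
\]
Both lemmas preserve the bound $n=\cO(\log|S|)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $C$ and $c$ be the constants of the families in Lemma~\ref{lem:family}. Apply that lemma with $T=c^2K/(C(C+1))$, which is at least one for large $K$. Put
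\[
F_s(x)=-\phi_s(x)+\tfrac12\dist(x,Q)^2 .
\]
This function is $(C+1)$-smooth, and $F_s(0)-\inf F_s\le CH$. By (F3),
\[
\|\nabla F_s(x)\|^2\ge\|\nabla\phi_s(x)\|^2+\dist(x,Q)^2 .
\]
By (F4), the sets $\{\|\nabla F_s\|\le c\}$ are therefore pairwise disjoint. Let $\lambda=(C+1)\epsilon/(cL)$, $z_0=0$ and
\[
f_s(x,y)=\frac{\lambda\epsilon}c\,F_s(x/\lambda)-\frac\mu2\|y\|^2 .
\]
These games are $L$-smooth, and their initial gap is at most $\lambda\epsilon CH/c\le\Delta$. They satisfy Assumption~\ref{ass:game}, have pairwise disjoint sets of $\epsilon$-FNE, and take at most $k$ values at each point.

At $z$, let the oracle return a uniformly random element of the set $\{f_s(z):s\in S\}$. For every $s$, its answer is exact with probability at least $1/k\ge p$. The whole run of an algorithm is independent of the uniformly drawn index $s$. Any $N$ points contain an $\epsilon$-FNE for at most $N$ indices. Both probabilities in the theorem are thus at most $N/|S|$.
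\end{proof}

\subsection{Proof of Theorem~\ref{thm:pl}}

\begin{proof}
For a $k$-family of scale $H$, put $t_s=\max\{0,t_0+H-\phi_s\}\le(C+1)H$ and
\[
F_s=\frac{t_s^2}{2H}+\frac12\dist(\cdot,Q)^2 .
\]
These functions take at most $k$ values at each point. They are $\cO(1)$-smooth by (F2) and~\eqref{eq:self}. By (F3),
\[
\|\nabla F_s\|^2\ge(t_s/H)^2\|\nabla\phi_s\|^2+\dist(\cdot,Q)^2 .
\]
Where $\dist(\cdot,Q)\le1$, property (F4) shows that $t_s=0$ or $\|\nabla\phi_s\|>c$. There $\|\nabla F_s\|^2\ge2c^2F_s/H$. Elsewhere $2F_s\le((C+1)^2H+1)\dist(\cdot,Q)^2$. Hence $\|\nabla F_s\|^2=\Omega(F_s/H)$ everywhere. The function $F_s$ is coercive, so it has a minimizer, and this inequality shows that its minimum is zero. Thus $F_s$ is PL with condition number $\cO(H)$.

We have $F_s(0)\le(C+1)^2H/2$. Moreover $F_s\le H/4$ implies $\phi_s>t_0$, so these sublevel sets are disjoint. Let $c_0=1/(2(C+1)^2)$. Apply Lemma~\ref{lem:family} with $T$ a small constant multiple of $\kappa$, and rescale the argument and the values to match $L$ and $\Delta$. The oracle in the proof of Theorem~\ref{thm:lower} gives the lower bound $\exp(\Omega(\kappa^{\alpha_k}))$.

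For the matching upper bound, apply Theorem~\ref{thm:upper} with $m=0$ and $\epsilon^2=2c_0\mu\Delta$. Its constant then depends only on $p$, and $K=\kappa/(2c_0)$. By the PL inequality, an $\epsilon$-stationary point has gap at most $c_0\Delta$. For strongly convex functions, apply Theorem~\ref{thm:convex} with $R^2=2\Delta/\mu$ and $\epsilon=c_0\Delta$.
\end{proof}

\end{appendices}
\end{document}
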